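# Optimal Noise of Unbiased Online Approximations of Real Time Recurrent Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Real Time Recurrent Learning (RTRL) computes untruncated gradients online, but it needs memory $n^3$ for a network of size $n$. Unbiased approximations save memory at the price of noise. The Optimal Kronecker-Sum Approximation (OK) minimizes the noise that one step adds in one storage format. We determine how much noise is unavoidable over an entire input sequence, for arbitrary online algorithms. For every bound on the singular values of the gradient, we give a formula for the optimal worst-case variance which is tight up to a constant factor in the number of bits of memory. It is attained by a new algorithm, the Multilevel Forward Sketch (MFS), which has the cost of OK and whose noise does not accumulate over time. With memory $rn^2$, gradients of rank $k\ge 2r$ have optimal relative variance of order $\min\{(k/r)^2,\,n/r\}$, whereas the best offline approximation of rank $r$ achieves $k/r$. It follows that the optimal competitive ratio against offline Kronecker-Sums is of order $\sqrt{n/r}$.

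## 1. Introduction

Recurrent Neural Networks (RNNs) are usually trained by Truncated Backpropagation through Time (Williams & Peng, 1990), which discards all dependencies beyond a fixed horizon. RTRL (Williams & Zipser, 1989) keeps them and runs online, but it carries a Jacobian with $n^3$ entries. Several algorithms therefore replace this Jacobian by a smaller random object with the correct mean. They include UORO (Tallec & Ollivier, 2018), KF-RTRL (Mujika et al., 2018) and OK (Benzing et al., 2019).

OK stores a sum of $r$ Kronecker products. Benzing et al. prove that it compresses $r+1$ products into $r$ with minimum variance, and they observe little noise in experiments where the Jacobian is close to a short Kronecker-Sum. This leaves three questions open. First, the theorem concerns one step, while learning is affected by the noise of all steps together. Can an online algorithm compete with the best approximation of the *true current* Jacobian? Second, the theorem concerns one format, and its authors call for other classes of approximations to be explored. How much can any of them achieve? Third, their experiments do not settle how the noise scales with the network. How fast must singular values decay for the noise to be independent of $n$?

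We answer these questions with one formula. Let $e_k$ be the distance of the gradient to the matrices of rank $k$. With memory $rn^2$, the optimal worst-case variance is

$$\Phi_r=\big(e_r+2e_{2r}+4e_{4r}+\cdots\big)^2,$$

where the sum stops at rank $\sqrt{nr}$. Our algorithm MFS attains this value without any stability assumption on the network. Conversely, no unbiased online algorithm with a constant factor less memory improves on it, whatever it stores and however long it computes. The lower bound holds for each spectrum separately, on one standard tanh network.

The main ingredient is a theorem about linear sketches which may be useful elsewhere. From $nr$ linear measurements of a random $n\times n$ matrix of rank $k$, one can predict only an $O(r^2/k^2+r/n)$ fraction of its squared norm. Counting degrees of freedom would suggest $r/k$.

## 2. Related Work

Cooijmans and Martens (2019) analyze the variance of UORO and point out that greedy variance reduction need not be optimal over a sequence. Other approaches use a sparse, biased Jacobian (Menick et al., 2021) or restrict the architecture (Zucchet et al., 2023). Silver et al. (2022) train RNNs with forward directional derivatives, which are also what MFS stores.

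The minimum-variance unbiased low-rank approximation of a known matrix is due to Benzing et al. (2019), and Barnes et al. (2025) give a simpler construction. Liu (2026) optimizes unbiased low-rank copies of a known matrix for repeated multiplication. Epperly (2025) debiases the randomized SVD using adaptive access to the matrix. In our setting the matrix is never available.

MFS combines two known tools: one-pass low-rank approximation (Clarkson & Woodruff, 2009; Tropp et al., 2017) and randomized telescoping sums (Rhee & Glynn, 2015). Lower bounds for matrix sketches are known for accurate low-rank approximation (Clarkson & Woodruff, 2009) and for Schatten norms (Yang, 2026). They do not describe the variance once the rank exceeds the budget. For $k$-sparse vectors, $\ell_1$ sampling (Monemizadeh & Woodruff, 2010) essentially achieves the offline rate $k/r$ from a linear sketch. Our result rules out the analogue for singular values.

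That streaming algorithms can be replaced by linear sketches goes back to Li et al. (2014). We follow the Fourier-analytic strategy of Hosseini et al. (2019) and Jiang et al. (2026), built on a lemma of Chang (2002). We give a self-contained version which gains a factor $n$ from the fact that the loss is revealed last. Our bound for sketches uses Gaussian side information to remove correlations, an idea from stochastic localization (Eldan, 2020; El Alaoui & Montanari, 2022).

## 3. Online Approximations of RTRL

This section fixes the model, recalls the offline optimum, presents MFS and states its optimality. It ends with a comparison on concrete spectra. All proofs are in the appendix.

We use the Frobenius norm and write $\mathrm{Var}[A']=\mathrm E\|A'-\mathrm EA'\|^2$. A *spectrum* is a sequence $\sigma_1\ge\dots\ge\sigma_n\ge0$, and

$$e_k(\sigma)=\Big(\sum_{j>k}\sigma_j^2\Big)^{1/2}.$$

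A function of a spectrum is applied to a matrix $g$ through its singular values $\sigma(g)$. The inequality $\sigma(g)\le\sigma$ is meant entrywise.

### 3.1 RTRL and General Online Algorithms

An RNN computes $h_t=f(x_t,h_{t-1},W)$. It has *size* $n$ if $h_t$ has at most $n$ coordinates, $W$ has at most $n$ rows and columns, and a directional derivative of $f$ takes time $O(n^2)$. We pad with zeros so that $W$ is $n\times n$. The standard RNN is $h_t=\tanh(W\hat h_{t-1})$, where $\hat h_{t-1}=(h_{t-1},x_t)$. As usual in the analysis of RTRL, $W$ is held fixed.

With $H_t=\partial h_t/\partial h_{t-1}$ and $F_t=\partial h_t/\partial W$, the Jacobian $G_t=dh_t/dW$ satisfies

$$G_t=H_tG_{t-1}+F_t,\qquad G_0=0.\tag{1}$$

If the loss has derivative $c_t$ with respect to $h_t$, its gradient is $g_t=c_t^TG_t$. We view $g_t$ as an $n\times n$ matrix.

**Definition 1 (Online algorithm).** An online algorithm with $M$ bits carries a state in $\{0,1\}^M$ from each step to the next. It computes the new state from the old state, $x_t$ and $h_{t-1}$. On receiving $c_t$, it outputs an estimate $g_t'$. It has free access to $W$, to $t$ and to a random seed independent of the input. Its update and output rules are arbitrary measurable maps.

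### 3.2 Kronecker-Sums and the Offline Optimum

Stack the matrices $dh_{t,i}/dW$ into an $n^2\times n$ matrix, and let $\sigma(G_t)$ denote its singular values. The $r$-Kronecker-Sums stored by OK are exactly the Jacobians whose stack has rank at most $r$.

Benzing et al. (2019) determine the least variance $V_r(\sigma)$ of an unbiased approximator of rank at most $r$. It is zero if $\sigma_{r+1}=0$, and otherwise

$$V_r(\sigma)=\sum_{j:\,\sigma_j>0}\sigma_j^2\Big(\frac1{p_j}-1\Big),\qquad p_j=\min\{1,\sigma_j/\lambda\},\tag{2}$$

where $\lambda$ is chosen so that $\sum_jp_j=r$. So $V_r(G_t)$ is what an $r$-Kronecker-Sum could achieve if it were handed the true Jacobian. The online counterpart of $V_r$ is the following quantity.

**Definition 2.** For real $r\in[1/n,n]$, let $L=\lfloor\frac12\log_2(n/r)\rfloor$ and $k_l=\lfloor2^lr\rfloor$. Define

$$\Phi_r(\sigma)=\Big(\sum_{l=0}^L2^l\,e_{k_l}(\sigma)\Big)^2 .$$

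Values $r<1$ correspond to less than $n^2$ memory.

### 3.3 Multilevel Forward Sketch (MFS)

#### 3.3.1 Outline of MFS

For a fixed direction $P\in\mathbb R^{n\times n}$, the tangent $v_t=G_t\,\mathrm{vec}(P)$ can be updated exactly by (1), with memory $n$ and time $O(n^2)$. It yields the measurement $\langle g_t,P\rangle=c_t^Tv_t$. At the cost of $r$-OK we can thus take $O(nr)$ linear measurements of $g_t$, provided that we choose them in advance.

These measurements suffice for an approximation $N_0$ of rank $O(r)$, which is biased. They do not suffice for an approximation $N_l$ of rank about $2^lr$. They do suffice, however, for the restriction of $N_l$ to a $2^{-l}$ fraction of the rows and of the columns. MFS removes the bias of $N_0$ by evaluating one random term of

$$g_t=N_0+\sum_{l=0}^L(N_{l+1}-N_l),\qquad N_{L+1}=g_t,$$

on a random submatrix. The term $l$ is chosen with probability $\pi_l>0$.

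**Theorem 1.** *The algorithm $r$-MFS stores $O(rn^2)$ numbers and takes time $O(rn^3)$ per step. For every RNN of size $n$, every input and every $t$, it is unbiased and*

$$\mathrm{Var}[g_t']\le16\sum_{l=0}^L\frac{4^l\,e_{k_l}(g_t)^2}{\pi_l}.\tag{3}$$

*For uniform $\pi$ this is at most $16(L+1)\Phi_r(g_t)$. For every spectrum $\sigma$ there is a $\pi$ for which it is at most $32\,\Phi_r(\sigma)$ whenever $\sigma(g_t)\le\sigma$.*

Averaging 32 copies removes the factor 32. If the sequence length and all derivatives are polynomially bounded, then $O(\log n)$ bits per number suffice. The estimate stays exactly unbiased, and (3) changes by a constant factor and an inverse polynomial additive term (Section A.2.2).

#### 3.3.2 Details of MFS

For each $l\le L$ with $k_l\ge1$, let $\Omega_l\in\mathbb R^{n\times(2k_l+1)}$ and $\Psi_l\in\mathbb R^{(4k_l+3)\times n}$ be independent standard Gaussian matrices, and set

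$$N_l=(g_t\Omega_l)(\Psi_lg_t\Omega_l)^\dagger(\Psi_lg_t).$$

Set $N_l=0$ if $k_l=0$, and $N_{L+1}=g_t$. For $l\le L$, the submatrix $N_l[I,J]$ is determined by the rows $I$ of the first factor, the middle factor, and the columns $J$ of the last factor. Each of the required numbers has the form $\langle g_t,P\rangle$ with $P$ of rank one.

> **Algorithm 1: $r$-MFS**
>
> **Initialization.**
> 1. Draw $\ell\in\{0,\dots,L\}$ from $\pi$ and set $n_\ell=\lceil2^{-\ell}n\rceil$.
> 2. Draw independent uniform subsets $I,J\subseteq[n]$ of size $n_\ell$.
> 3. List the directions $P$ needed for $N_0$, $N_\ell[I,J]$ and $N_{\ell+1}[I,J]$. Set $v_P\leftarrow0$ for each of them.
>
> **At time $t$.**
>
> 4. Update $v_P\leftarrow H_tv_P+F_t\,\mathrm{vec}(P)$ and compute $c_t^Tv_P$, for each $P$.
> 5. Return, in factored form,
> $$g_t'=N_0+\frac{(n/n_\ell)^2}{\pi_\ell}\;\mathbf 1_{I\times J}\odot(N_{\ell+1}-N_\ell).$$

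### 3.4 Optimality

Our main result says that the guarantee of Theorem 1 cannot be improved for any spectrum. Below, $C$ is a sufficiently large absolute constant.

Given $\sigma$, call an input *admissible* if its length $t$ is at most $n^C$, its entries are at most $n^C(1+\sigma_1)$ in absolute value, and it ends with a loss for which $\|c_t\|\le1$ and $\sigma(g_t)\le\sigma$.

**Theorem 2.** *For every $n\ge C$ there is a standard tanh RNN of size $n$, with weights in $\{0,1\}$, for which the following holds. Let $C/n\le r\le n$ and let $\sigma$ be any spectrum. If an online algorithm with at most $rn^2\ln(n)/C$ bits is unbiased on all admissible inputs, then on one of them*

$$\mathrm{Var}[g_t']\ge\Phi_r(\sigma).$$

Hence, when all quantities are of polynomial size, guaranteeing variance $\Phi_r(\sigma)$ takes $\Theta(rn^2\log n)$ bits. Behind Theorem 2 lies a statement that does not involve RNNs.

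**Theorem 3.** *Let $n\ge C$ and $C/n\le r\le n$, and consider the $n\times n$ matrices $g$ with $\sigma(g)\le\sigma$. From $Cnr$ random non-adaptive linear measurements, all of them can be estimated without bias and with variance at most $\Phi_r(\sigma)$. From at most $nr/C$ such measurements, every estimator that is unbiased on all of them has variance at least $\Phi_r(\sigma)$ on one of them.*

Here is the intuition. Let $g=UV^T$ with $U,V\in\mathbb R^{n\times k}$. With $nr$ numbers one can learn $U$ along $r$ directions of $\mathbb R^k$, and likewise $V$. An offline approximator takes the same directions on both sides and captures a fraction $r/k$ of $g$. For a linear sketch, the directions learned about $U$ depend on $V$, and those learned about $V$ depend on $U$. They behave like independent subspaces, whose overlap captures only a fraction $r^2/k^2$. Proposition 1 in the appendix proves this for arbitrary measurements.

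Applying MFS to each coordinate of $h_t$, with the same tangents, gives an unbiased approximator $G_t'$ of the whole Jacobian. This lets us compare directly with the best Kronecker-Sum.

**Corollary 1.** *Let $n\ge C$, let $r,r'$ be positive integers with $2r\le r'\le n/4$, and put $\gamma=r\sqrt n/r'^{3/2}$.*

1. *With $\pi_l\propto2^{l/2}$, the algorithm $r'$-MFS always satisfies $\mathrm{Var}[G_t']\le C\gamma\,V_r(G_t)$.*
2. *On the network of Theorem 2, every unbiased online approximator of $G_t$ with at most $r'n^2\ln(n)/C$ bits has $\mathrm{Var}[G_t']>C^{-1}\gamma\,V_r(G_t)$ on some input of polynomial length and size.*

At the memory of $r$-OK, the optimal competitive ratio is therefore $\Theta(\sqrt{n/r})$. A constant ratio takes $\Theta(n^{7/3}r^{2/3})$ numbers.

### 3.5 Comparison

Table 1 evaluates $V_r$ and $\Phi_r$ on some spectra.

*Table 1. Order of the optimal variance for $1\le r\le n/4$. Constants may depend on $\alpha$.*

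| Spectrum | Offline, $V_r$ | Online, $\Phi_r$ |
|---|---|---|
| rank at most $r$ | $0$ | $0$ |
| $k\ge2r$ equal values, norm 1 | $k/r$ | $\min\{k^2/r^2,\ n/r\}$ |
| $\sigma_j=j^{-\alpha}$, $\alpha>3/2$ | $r^{1-2\alpha}$ | $r^{1-2\alpha}$ |
| $\sigma_j=j^{-3/2}$ | $r^{-2}$ | $r^{-2}\log^2(n/r)$ |
| $\sigma_j=j^{-\alpha}$, $1<\alpha<3/2$ | $r^{1-2\alpha}$ | $r^{1-2\alpha}(n/r)^{3/2-\alpha}$ |

**Network size.** For power laws and fixed $r$, the offline noise stays bounded as $n$ grows exactly when $\alpha>1$. The online noise stays bounded exactly when $\alpha>3/2$. Above this threshold, the single choice $\pi_l\propto(l+1)^{-2}$ attains the offline rate for every $\alpha$.

**Accumulation of noise.** OK and averaged KF-RTRL store $r$-Kronecker-Sums and satisfy $\mathrm E[G_t'\mid\text{past}]=H_tG_{t-1}'+F_t$. Conditioning on time $s<t$ gives

$$\mathrm{Var}[G_t']\ge V_r(H_t\cdots H_{s+1}G_s).$$

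If a contribution of rank $r+1$ enters the Jacobian and is later cancelled (see Lemma 3), their noise therefore persists although $G_t=0$. MFS returns exactly zero. On other inputs OK is better: if $H_t=\mathrm{Id}$ and the $F_t$ are $k$ products with orthonormal factors, it attains $V_r$. By Corollary 1, no algorithm with its memory does so on all inputs.

**Linear memory.** Benzing et al. also propose the Kronecker Triple Product, which stores $O(bn)$ numbers for a small $b$, and they ask whether its noise can be reduced. Apply Theorem 2 with $r=\Theta(b/n)$ and $b\ll n$. Every unbiased algorithm with this memory has worst-case relative variance $\Omega(n^2/b^2)$, even on gradients of rank one.

## 4. Conclusions

We determined the optimal worst-case noise of unbiased online gradients as a function of the memory and of the spectrum. It is attained at the cost of OK, and it can exceed the offline optimum by a polynomial factor. Better guarantees in terms of the spectrum cannot come from a new storage format.

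They can come from further assumptions. Our hard network has input dimension proportional to $n$ and units that do not forget, and its inputs cause large cancellations. Our upper bound concerns the gradient at each time for fixed parameters. We have not analyzed the correlation of the noise across parameter updates, and we have not tested MFS experimentally.

# Appendix

## A. Proofs

Section A.1 collects tools, and Section A.2 analyzes MFS. Section A.3 proves the lower bound for linear measurements. Section A.4 extends it to all online algorithms, and Section A.5 derives Corollary 1.

### A.1 Preliminaries

We write $\|Z\|_{L^2}=(\mathrm E\|Z\|^2)^{1/2}$, and $P_S$ for the orthogonal projection onto a subspace $S$. All implied constants are absolute. In Sections A.3 to A.5, $n$ is sufficiently large.

**Fact 1** (Tropp et al., 2017, Theorem 4.3). *For $k\ge1$ and independent standard Gaussian $\Omega\in\mathbb R^{n\times(2k+1)}$ and $\Psi\in\mathbb R^{(4k+3)\times n}$,*

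$$\mathrm E\|g\Omega(\Psi g\Omega)^\dagger\Psi g-g\|^2\le4e_k(g)^2 .$$

The reference uses the almost surely equal expression $Q(\Psi Q)^\dagger\Psi g$, where $Q$ is an orthonormal basis of the range of $g\Omega$. If $4k+3>n$, pad $g$ with zeros.

**Fact 2** (Guo et al., 2005; Payaró & Palomar, 2009). *Let $\theta$ be a random vector with all moments finite, let $y$ be any random variable, and let $Z$ be standard Gaussian and independent of $(\theta,y)$. Put $O_\tau=\sqrt\tau\,\theta+Z$, $\Gamma_\tau=\mathrm{Cov}(\theta\mid y,O_\tau)$ and $\mu(\tau)=\mathrm E\,\mathrm{Tr}\,\Gamma_\tau$. Then*

$$I(\theta;O_1\mid y)=\frac12\int_0^1\mu(\tau)\,d\tau,\qquad \mu(0)-\mu(1)=\int_0^1\mathrm E\|\Gamma_\tau\|^2\,d\tau .$$

**Lemma 1.** *Let $B$ be a centered Gaussian matrix with $k$ columns whose entries have joint covariance at most $\mathrm{Id}$. Let $Q=\mathrm E[B^TB]$.*

1. *For every event $E$ of positive probability, $\|\mathrm E[B\mid E]\|^2\le2\ln(1/\Pr[E])$.*
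2. *We have $B^TB\preceq8(Q+\eta\,\mathrm{Id})$ for a random $\eta\ge0$ with $\|\eta\|_{L^2}\le7k$.*

*Proof.* For $\Lambda=\mathrm E[B\mid E]$, Jensen's inequality gives $e^{\|\Lambda\|^2}\le\mathrm E[e^{\langle\Lambda,B\rangle}\mid E]\le e^{\|\Lambda\|^2/2}/\Pr[E]$. This is part 1.

For part 2, fix $s>0$ and a unit vector $z$, and let $x=(Q+s\,\mathrm{Id})^{-1/2}z$. By Gaussian concentration,

$$\|Bx\|\le\sqrt{x^TQx}+\sqrt s\,\|x\|\le\sqrt2$$

except with probability $e^{-s/2}$. A union bound over a $\frac12$-net of size $5^k$ gives $B^TB\preceq8(Q+s\,\mathrm{Id})$ except with probability $5^ke^{-s/2}$. So the least valid $\eta$ satisfies $\|\eta\|_{L^2}\le2k\ln5+2\sqrt2\le7k$. ∎

### A.2 Proof of Theorem 1

#### A.2.1 Variance and cost

Condition on all the matrices $\Omega_l,\Psi_l$. Given $\ell$, each entry lies in $I\times J$ with probability $(n_\ell/n)^2\ge4^{-\ell}$. So the conditional mean of $g_t'$ telescopes to $g_t$, and

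$$\mathrm{Var}[g_t']\le\sum_{l=0}^L\frac{4^l}{\pi_l}\,\mathrm E\|N_{l+1}-N_l\|^2 .$$

Fact 1 and the triangle inequality give $\|N_{l+1}-N_l\|_{L^2}\le4e_{k_l}(g_t)$. This proves (3), and the claim for uniform $\pi$ follows. For a given $\sigma$, take

$$\pi_l=\frac12\cdot\frac{2^le_{k_l}(\sigma)}{\sqrt{\Phi_r(\sigma)}}+\frac1{2(L+1)},$$

or any $\pi$ if $\Phi_r(\sigma)=0$.

The matrix $N_0$ needs $O(nk_0)$ measurements. For $l\le L$, the submatrix $N_l[I,J]$ needs $O(n_\ell k_l+k_l^2)$. If $l\in\{\ell,\ell+1\}$, then $n_\ell k_l\le4nr$ and $k_l^2\le nr$. The submatrix $N_{L+1}[I,J]$ is used only if $\ell=L$, and it then has $n_L^2\le16nr$ entries. So there are $O(nr)$ tangents.

The Gaussian matrices in use have $O(n\sqrt{nr})=O(rn^2)$ entries. Computing the factors in step 5 takes time $O(rn^2)$. ∎

#### A.2.2 Word length

Suppose that $B\ge n$ bounds $t$, $\|c_t\|$, all $\|F_s\|$, all $\|H_s\cdots H_{s'}\|$ and all $1/\pi_l$. We show that $O(rn^2\log B)$ bits suffice for an unbiased estimate whose variance is at most a constant times (3), plus $1/B$. We may assume $r\le n/49$, since otherwise we can round RTRL itself in the way described next.

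After each step, round each coordinate of $v_P$ without bias to a grid of width $\delta\|P\|$. This takes $O(\log(B/\delta))$ bits per coordinate. Each measurement acquires an error of mean zero and size at most $B^4\delta\|P\|$.

For the analysis, imagine that the measurements of all levels are carried out with independent rounding. This defines perturbed matrices $\tilde N_l$ that do not depend on $(\ell,I,J)$. The sum still telescopes, and $\mathrm E\tilde N_{L+1}=g_t$. So the estimate is unbiased for any bounded choice of $\tilde N_0,\dots,\tilde N_L$.

For $l\le L$, compute $\tilde N_l$ from the measurements of $g_t+\varepsilon\Xi$, where $\Xi$ is a standard Gaussian matrix taken from the seed. Then clip its entries to $[-B^4,B^4]$, an interval that contains the entries of $g_t$.

Let $Q$ be an orthonormal basis of the range of $(g_t+\varepsilon\Xi)\Omega_l$. The least singular value of the matrix to be inverted is at least

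$$\sigma_{\min}(\Psi_lQ)\,\sigma_{\min}(g_t+\varepsilon\Xi)\,\sigma_{\min}(\Omega_l).$$

For every $d\times d$ matrix $A$ and standard Gaussian $\Xi'$, one has $\Pr[\sigma_{\min}(A+\Xi')\le x]\le2.35\sqrt d\,x$ (Sankar et al., 2006). Apply this to the middle factor and to square submatrices of the other two. Except with probability $\varepsilon$, the product is at least $1/\mathrm{poly}(B/\varepsilon)$ and all norms are at most $\mathrm{poly}(B/\varepsilon)$.

On this event, a grid with $\delta=1/\mathrm{poly}(B/\varepsilon)$ changes the approximation by at most $\varepsilon$. Fact 1 now gives $\mathrm E\|\tilde N_l-g_t\|^2\le O(e_{k_l}(g_t)^2)+\varepsilon\,\mathrm{poly}(B)$. Choosing $\varepsilon=1/\mathrm{poly}(B)$ proves the claim.

### A.3 Proof of Theorem 3

The upper bound is the estimator of Section A.2.1, averaged over 32 copies. The lower bound rests on the following inequality, whose proof is at the end of this section.

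**Proposition 1.** *Let $U,V\in\mathbb R^{p\times k}$ be independent standard Gaussian matrices, and partition $[k]$ into groups. Let $\Sigma$ be diagonal and constant on each group. Let $A$ be diagonal with value $\sqrt{|b|}$ on each group $b$. For every subspace $S\subseteq\mathbb R^{p\times p}$ of dimension at most $m$,*

$$\mathrm E\,\big\|\mathrm E[\,UAV^T\mid P_S(U\Sigma V^T)\,]\big\|^2=O(m^2+mk^2).$$

#### A.3.1 A hard distribution for every spectrum

Write $\Phi=\Phi_r(\sigma)$. We may assume $\Phi>0$. We construct a random matrix $X$ together with a test matrix $T$ which correlates with $X$ but cannot be predicted from a sketch of $X$.

**Lemma 2.** *There is an absolute $\varepsilon_0>0$ with the following property. If $n/9\le p\le n$ and $1\le m\le\varepsilon_0nr$, then there are random $p\times p$ matrices $X,T$ and an event $E$ of probability at least $1-2e^{-n/2}$ such that:*

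1. *On $E$, we have $\sigma(X)\le\sigma$ and $\|X\|^2\le2\Phi$.*
2. *$\|T\|_{L^2}\le n$, and $\|\mathrm E[T\mid P_SX]\|_{L^2}\le1$ for every $S$ of dimension at most $m$.*
3. *$\mathrm E[\langle X,T\rangle\mathbf 1_E]\ge3\sqrt\Phi$.*

*Proof.* We first cap the spectrum. Put $e=e_{k_0}(\sigma)$ and $s_j=\min\{\sigma_j,\,e/\sqrt{k_0+1}\}$. Then $\sum_js_j^2\le2e^2\le2\Phi$. We claim that

$$e_{k_l}(\sigma)^2\le2\sum_{j>2^{l-1}r}s_j^2\qquad(0\le l\le L).\tag{4}$$

For $j>2k_0$ we have $\sigma_j^2\le e^2/(j-k_0)$, hence $s_j=\sigma_j$. This gives (4) for $l\ge1$. For $l=0$ there are two cases. Either $s_j=\sigma_j$ for all $j>k_0$, or the first $k_0+1$ values $s_j$ all equal the cap. In the second case, at least half of these values have index above $r/2$. So (4) holds in both cases.

Let $\kappa=2^I$ be the largest power of two with $\kappa^2\le m$. Set

$$A_1=\sum_{i=0}^I2^{3i/2}s_{2^i},\qquad A_2=\Big(\sum_{j\ge\kappa}s_j^2\Big)^{1/2}.$$

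Split the indices $j<\kappa$ into blocks $[2^i,2^{i+1})$. Block $i$ has norm at most $2^{i/2}s_{2^i}$, and it occurs in (4) only if $2^l<2^{i+2}/r$. Summing over $l$ gives

$$\sqrt{\Phi/2}\le\frac8rA_1+2\sqrt{\frac nr}\,A_2.\tag{5}$$

We give two constructions. Both have the form $X=U\Sigma V^T/(9n)$, with standard Gaussian $U,V$ having at most $n$ columns, and with non-increasing diagonal entries $0\le\Sigma_{jj}\le s_j$. Fix $C_0\ge1$ such that the bound of Proposition 1 is at most $C_0^2m^2$ whenever $k^2\le m$.

*First construction.* Take $k=\kappa$ and the groups $\{j:2^{i-1}<j\le2^i\}$ for $0\le i\le I$. Let $\Sigma$ equal $s_{2^i}$ on group $i$, and let $T=UAV^T/(C_0m)$. Property 2 follows from Proposition 1 and $\|A\|^2\le\kappa^2$. Moreover,

$$\mathrm E\langle X,T\rangle=\frac{p^2\,\mathrm{Tr}(A\Sigma)}{9nC_0m}=\Omega\Big(\frac nmA_1\Big).$$

*Second construction* (for $A_2>0$). Take $\lfloor n/\kappa\rfloor$ consecutive groups of size $\kappa$, and let $\Sigma$ equal $d_b=s_{b\kappa}$ on the $b$-th group. Then $\|\Sigma\|^2=\kappa\sum_bd_b^2\ge A_2^2$. Write $U\Sigma V^T=\sum_bd_bX_b$ with independent $X_b=U_bV_b^T$. Proposition 1 with a single group gives

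$$\|\mathrm E[X_b\mid P_SX_b]\|_{L^2}\le C_0m/\sqrt\kappa\le2C_0\sqrt{m\kappa}.$$

Let $h$ be a square-integrable function of $P_SX$. Each $h_b=\mathrm E[h\mid X_b]-\mathrm Eh$ depends only on $P_SX_b$. By independence, $\sum_b\|h_b\|_{L^2}^2\le\|h\|_{L^2}^2$. Hence

$$\mathrm E\langle h,U\Sigma V^T\rangle=\sum_bd_b\,\mathrm E\langle h_b,X_b\rangle\le2C_0\sqrt m\,\|\Sigma\|\,\|h\|_{L^2}.$$

So $T=U\Sigma V^T/(2C_0\sqrt m\,\|\Sigma\|)$ has property 2, and $\mathrm E\langle X,T\rangle=\Omega(nA_2/\sqrt m)$.

By (5) and $m\le\varepsilon_0nr$, one of the two constructions has $\mathrm E\langle X,T\rangle=\Omega(\sqrt{\Phi/\varepsilon_0})$. This is at least $4\sqrt\Phi$ for small $\varepsilon_0$.

Let $E$ be the event that $U$ and $V$ have operator norm at most $3\sqrt n$. It has the stated probability, and on it $\sigma_j(X)\le s_j$. This gives property 1. Finally $\mathrm E\|X\|^4=O(\Phi^2)$, so by Hölder's inequality the complement of $E$ contributes $O(ne^{-n/8}\sqrt\Phi)$ to $\mathrm E\langle X,T\rangle$. This gives property 3. ∎

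#### A.3.2 Completing the proof

Take $p=n$ and $m=\lfloor nr/C\rfloor$. Suppose an estimator is unbiased with variance below $\Phi$ on every matrix with spectrum at most $\sigma$. Run it on $X$ and call the result $X'$.

On $E$, and given $X$, the matrix $X'$ has mean $X$ and second moment at most $3\Phi$. Let $h=X'$ if $\|X'\|\le n^2\sqrt\Phi$, and $h=0$ otherwise. On $E$, this truncation moves the conditional mean by at most $3\sqrt\Phi/n^2$. Outside $E$ we use the bound $\|h\|\le n^2\sqrt\Phi$. Since $\|T\|_{L^2}\le n$ and $\Pr[E^c]\le n^{-8}$, we obtain

$$\mathrm E\langle h,T\rangle\ge(3-o(1))\sqrt\Phi,\qquad\|h\|_{L^2}\le(\sqrt3+o(1))\sqrt\Phi.\tag{6}$$

Given the randomness of the estimator, $h$ is a function of some $P_SX$ with $\dim S\le m$. Property 2 then gives $\mathrm E\langle h,T\rangle\le\|h\|_{L^2}$. This contradicts (6). ∎

#### A.3.3 Proof of Proposition 1

Write $y=P_S(U\Sigma V^T)$ and $\theta=(U,V)\in\mathbb R^d$, where $d=2pk$. We may assume $m\ge1$.

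**Step 1: Side information.** For $\tau\in[0,1]$, let $O_\tau$ and $\Gamma_\tau$ be as in Fact 2, and let $\mathcal F$ be generated by $(y,O_\tau)$. Define

$$(\tilde U,\tilde V)=\theta-\frac{\sqrt\tau}{1+\tau}O_\tau=\frac{\theta-\sqrt\tau Z}{1+\tau}.$$

This vector is Gaussian with covariance $\mathrm{Id}/(1+\tau)$, and it is independent of $O_\tau$. Also $\mathrm E[\tilde UA\tilde V^T\mid\theta]=UAV^T/(1+\tau)^2$.

Put $\bar U=\mathrm E[\tilde U\mid\mathcal F]$ and $\bar V=\mathrm E[\tilde V\mid\mathcal F]$. For every $\tau$, Jensen's inequality gives

$$\|\mathrm E[UAV^T\mid y]\|_{L^2}\le4\|\mathrm E[\tilde UA\tilde V^T\mid\mathcal F]\|_{L^2}\le4\|\bar UA\bar V^T\|_{L^2}+4\|\Delta\|_{L^2},\tag{7}$$

where $\Delta_{ij}=\sum_lA_{ll}\,\mathrm{Cov}(U_{il},V_{jl}\mid\mathcal F)$. It suffices to bound the squares of the last two norms on average over $\tau$.

**Step 2: Revealing one factor.** Let $\Pi_V$ be the orthogonal projection of $\mathbb R^{p\times k}$ onto $\{BV\Sigma:B\in S\}$. It has rank at most $m$. Given $(V,O_\tau)$, knowing $y$ is the same as knowing $\Pi_V\tilde U$. Since $\tilde U$ is isotropic and independent of $(V,O_\tau)$, we have $\mathrm E[\tilde U\mid\mathcal F,V]=\Pi_V\tilde U$. Therefore

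$$\bar U=\mathrm E[\Pi_V\tilde U\mid\mathcal F].$$

Define the $k\times k$ matrix $Q_V=\mathrm E[(\Pi_VU)^T(\Pi_VU)\mid V]$, which has trace at most $m$. Define $\Pi_U$ and $Q_U$ in the same way, with the factors exchanged. By Jensen's inequality, $\|\bar U\|^2$ and $\|\bar V\|^2$ have mean at most $m/(1+\tau)$ and second moment at most $3m^2$.

**Step 3: The covariance term.** Put $\beta(\tau)=\mathrm E\|\bar U\|^2+\mathrm E\|\bar V\|^2\le2m/(1+\tau)$. Then $\mu(\tau)=d/(1+\tau)-\beta(\tau)$. Expand the square below and apply Fact 2. The terms containing $d$ cancel, leaving

$$\int_0^1\mathrm E\Big\|\Gamma_\tau-\frac{\mathrm{Id}}{1+\tau}\Big\|^2d\tau=\beta(1)-\beta(0)+\int_0^1\frac{2\beta(\tau)}{1+\tau}\,d\tau\le3m.$$

The covariances appearing in $\Delta$ are distinct off-diagonal entries of $\Gamma_\tau$, and $\|A\|^2\le k^2$. By Cauchy–Schwarz,

$$\int_0^1\mathrm E\|\Delta\|^2\,d\tau\le3mk^2.\tag{8}$$

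**Step 4: A probe of low entropy.** The matrix $\bar V$ is $\mathcal F$-measurable, so $\mathrm E\|\bar UA\bar V^T\|^2\le\mathrm E\|(\Pi_V\tilde U)A\bar V^T\|^2$. Apply Lemma 1(2) to $\Pi_V\tilde U$, given $V$. Since $A^2\preceq k\,\mathrm{Id}$ and $\mathrm E[\eta\|\bar V\|^2]=O(km)$,

$$\mathrm E\|\bar UA\bar V^T\|^2\le8\,\mathrm E\,\mathrm{Tr}(\bar VAQ_VA\bar V^T)+O(mk^2).\tag{9}$$

The difficulty is that $Q_V$ and $\bar V$ are dependent. We replace $Q_V$ by a vector which carries little information.

Given $V$, sample an eigenvector of $AQ_VA$ with probability proportional to its eigenvalue. Scale it to a vector $z$ with $\|z\|^2=\mathrm{Tr}(AQ_VA)\le km$, taking $z=0$ if the trace vanishes. Round the coordinates of $z$ independently and without bias to adjacent multiples of $\sqrt m$, and call the result $x$.

The vector $x$ depends only on $V$ and on fresh randomness. It satisfies

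$$AQ_VA\preceq\mathrm E[xx^T\mid V]\preceq AQ_VA+m\,\mathrm{Id},\qquad\|x\|^2\le4km.\tag{10}$$

The integer vector $x/\sqrt m$ has $\ell_1$ norm at most $2k$. So it takes at most $2^k\binom{3k}k\le16^k$ values, and its entropy is at most $3k$ nats. By (10), the expected trace in (9) is at most $\mathrm E\|\bar Vx\|^2$.

**Step 5: Decoupling.** Let $V^\perp=\tilde V-\Pi_U\tilde V$, and decompose

$$\bar V=\mathrm E[\Pi_U\tilde V\mid\mathcal F,x]+\underbrace{\mathrm E[V^\perp\mid\mathcal F,x]}_{R_1}+\underbrace{\mathrm E[\tilde V\mid\mathcal F]-\mathrm E[\tilde V\mid\mathcal F,x]}_{R_2}.$$

Given $(\mathcal F,U)$, the matrix $V^\perp$ is centered Gaussian with covariance at most $\mathrm{Id}$. Applying Lemma 1(1) to each value of $x$ gives

$$\mathrm E\|R_1\|^2\le\mathrm E\|\mathrm E[V^\perp\mid\mathcal F,U,x]\|^2\le6k.$$

For $R_2$, apply the first identity of Fact 2 with side information $y$ and with $(y,x)$, and subtract. The two values of $\mu(\tau)$ differ by $\mathrm E\|\mathrm E[\theta\mid\mathcal F,x]-\mathrm E[\theta\mid\mathcal F]\|^2\ge\mathrm E\|R_2\|^2$. Since $x$ and $O_1$ are independent given $\theta$,

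$$\frac12\int_0^1\mathrm E\|R_2\|^2\,d\tau\le I(\theta;O_1\mid y)-I(\theta;O_1\mid y,x)=I(x;O_1\mid y)\le3k.$$

For the first term of the decomposition, use Jensen's inequality and then Lemma 1(2), given $U$:

$$\mathrm E\big\|\mathrm E[\Pi_U\tilde V\mid\mathcal F,x]\,x\big\|^2\le\mathrm E\|(\Pi_U\tilde V)x\|^2\le8\,\mathrm E[x^TQ_Ux]+O(mk^2).$$

Combining the three bounds with $\|x\|^2\le4km$ yields

$$\int_0^1\mathrm E\|\bar Vx\|^2\,d\tau\le24\,\mathrm E[x^TQ_Ux]+O(mk^2).\tag{11}$$

**Step 6: Symmetry.** The vector $x$ is independent of $U$. So (10) gives

$$\mathrm E[x^TQ_Ux]\le\mathrm{Tr}(A\,\mathrm E[Q_V]\,A\,\mathrm E[Q_U])+m^2.$$

Let $R$ be an orthogonal matrix that is block diagonal with respect to the groups. It commutes with $\Sigma$, so $\Pi_{VR}(UR)=(\Pi_VU)R$ and $Q_{VR}=R^TQ_VR$. As $VR$ has the law of $V$, the matrix $\mathrm E[Q_V]$ commutes with every such $R$. It is therefore diagonal with a constant value $m_b/|b|$ on each group $b$, where $m_b\ge0$ and $\sum_bm_b\le m$. The same holds for $\mathrm E[Q_U]$, with numbers $m_b'$. Hence

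$$\mathrm{Tr}(A\,\mathrm E[Q_V]\,A\,\mathrm E[Q_U])=\sum_bm_bm_b'\le m^2.$$

Together with (7), (8), (9) and (11), this proves the proposition. ∎

### A.4 Proof of Theorem 2

We first show that the inputs of a tanh network can add arbitrary tensors to its Jacobian. We then add many random tensors and cancel them in one direction. After that, the state of the algorithm is no more useful than a linear sketch. Throughout, $p=\lfloor n/8\rfloor$.

#### A.4.1 The network

The network has $p$ *sources*, one *hub*, $p$ *gates*, $p$ *stores* and one *output*. There are weights 1 from each source to the hub, from the hub to each gate, from gate $i$ to store $i$, from each store to itself, and from each store to the output.

Each unit has its own *control* input with weight 1. There are also $p$ *data* inputs. All remaining weights, including those of the data inputs, are 0. The matrix $W$ has $3p+2$ rows and $7p+4\le n$ columns, and we differentiate with respect to all of its entries.

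**Lemma 3.** *For every $Z\in\mathbb R^{p\times p\times p}$ there is an input segment of length $64p^2$, with entries $O(1+\max|Z_{ijk}|)$, with the following effect. It adds $Z_{ijk}$ to the derivative of store $i$ with respect to the weight from data input $k$ to source $j$. It leaves all other derivatives of the stores unchanged. Starting from $h_0=0$, segments can be concatenated, and the hidden states do not depend on $Z$.*

*Proof.* The controls let us prescribe all pre-activations. An *episode* $(\alpha,\beta,z)$ has eight steps. In step 1 the sources have pre-activations $\alpha$ and the data input is $z$. In step 3 the gates have pre-activations $\beta$. All other pre-activations and data inputs are zero.

The vector $\hat h$ vanishes in steps 5 to 8. So at the end of an episode, the derivatives of the sources, the hub and the gates are zero. The stores have self-weight 1 and $\tanh'(0)=1$. Each episode therefore adds to their derivatives an increment that depends only on $(\alpha,\beta,z)$.

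Replacing $(\alpha,\beta)$ by $(-\alpha,-\beta)$ negates all states and controls and preserves all values of $\tanh'$. So for recurrent and control weights, the increment is odd in $(\alpha,\beta)$. It does not depend on $z$.

For the weight from data input $k$ to source $j$, the increment of store $i$ is $\tanh'(\alpha_j)\tanh'(\beta_i)z_k$. For every other data weight, it is linear in $z$ and independent of $(\alpha,\beta)$.

Fix $i,j$, and let $\mathbf e_i,\mathbf e_j$ be standard basis vectors. Run the eight episodes

$$\big(s\,a\,\mathbf e_j,\ s\,b\,\mathbf e_i,\ (-1)^{a+b}z\big),\qquad a,b\in\{0,1\},\quad s\in\{\pm1\}.$$

All increments cancel, except for $2(1-\tanh'(1))^2z_k$ at the positions $(i,j,k)$. Choose $z$ to obtain $Z_{ijk}$ there, and repeat for all $i,j$. ∎

Suppose the added tensors sum to $Z$, and the loss is $\sum_ic_i\,h_{\mathrm{store}\ i}$. Then the gradient equals $c^TZ=\sum_ic_iZ_{i,\cdot,\cdot}$ in one $p\times p$ block and is zero elsewhere.

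#### A.4.2 The input distribution

Put $q=\lfloor p/4\rfloor$. There is a set $\mathcal C$ of $n^9$ vectors in $p^{-1/2}[\frac12,1]^p$ such that any $q$ of them form a matrix with least singular value at least $\zeta=n^{-5}$.

To see this, draw the vectors uniformly and independently. A fixed combination of $q$ of them with a unit coefficient vector has some coefficient of size at least $p^{-1/2}$. So it has norm at most $2\zeta$ with probability at most $(8\zeta p)^p$. The matrices have operator norm at most $\sqrt p$, so it suffices to check a $(\zeta/\sqrt p)$-net of coefficient vectors. The union bound gives $(8\zeta p)^p(3\sqrt p\,n^9/\zeta)^q<1$.

For an algorithm with $M\le rn^2\ln(n)/C$ bits, set

$$R=n^7,\quad\delta=n^{-8},\quad K=M\ln2+\ln(R/\delta),\quad D=\lceil3K/\ln n\rceil,\quad m=\lceil D/q\rceil.$$

Since $rn\ge C$, we have $m=O(nr/C)\le\varepsilon_0nr$. Also $K=O(n^3\ln n)$ and $D=O(n^3)$. As before we may assume $\Phi>0$.

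Draw independently the pair $(X,T)$ of Lemma 2, a uniform $c\in\mathcal C$, and standard Gaussian tensors $Z_1,\dots,Z_R$. Let $\lambda=n^{15}\sqrt\Phi$ and $Y=\sum_ic^TZ_i$. The input adds the tensors

$$\lambda Z_1,\ \dots,\ \lambda Z_R,\quad\text{and finally}\quad\frac{c}{\|c\|^2}\otimes(X-\lambda Y).$$

It ends with the loss given by $c$. The gradient is exactly $X$. The input is admissible whenever $E$ holds and all entries of the $Z_i$ are at most $n$ in absolute value.

Let $\omega$ consist of the seed, the vector $c$, and the states of the algorithm after each of the first $R$ segments. Then $(\omega,Y)$ is independent of $(X,T)$, and the output of the algorithm is a function of $\omega$ and $X-\lambda Y$.

**Lemma 4.** *With probability at least $1-2\delta$ over $\omega$, there is a subspace $S\subseteq\mathbb R^{p\times p}$ of dimension at most $m$ with the following property. For every $w\perp S$, the conditional laws of $Y$ and $Y+w$ given $\omega$ have total variation distance at most $2\delta+O(n^7\|w\|)$.*

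We first deduce the theorem from this lemma.

*Proof of Theorem 2.* Suppose the variance is below $\Phi$ on all admissible inputs. Let $h$ be the relevant block of the output, truncated as in Section A.3.2. Then (6) holds again, because the additional condition on the $Z_i$ is independent of $(X,T)$ and fails with exponentially small probability.

Fix an $\omega$ as in Lemma 4. Let $\tilde h$ be the function defining $h$, evaluated at $P_SX-\lambda Y$ instead of $X-\lambda Y$. On $E$, the vector $w=(X-P_SX)/\lambda$ has norm at most $\sqrt2\,n^{-15}$. So, given $(\omega,X,T)$, we can couple $h$ and $\tilde h$ such that they differ with overall probability $O(\delta)$. Both are bounded by $n^2\sqrt\Phi$. Their $L^2$ distance given $\omega$ is thus $O(\sqrt\Phi/n^2)$.

The matrix $\tilde h$ is a randomized function of $P_SX$. Lemma 2(2) gives $\mathrm E[\langle\tilde h,T\rangle\mid\omega]\le\mathrm E[\|\tilde h\|^2\mid\omega]^{1/2}$, and therefore

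$$\mathrm E[\langle h,T\rangle\mid\omega]\le\mathrm E[\|h\|^2\mid\omega]^{1/2}+O(\sqrt\Phi/n).$$

The remaining $\omega$ contribute at most $2\delta n^3\sqrt\Phi$ to $\mathrm E\langle h,T\rangle$. Averaging gives $\mathrm E\langle h,T\rangle\le\|h\|_{L^2}+o(\sqrt\Phi)$, which contradicts (6). ∎

#### A.4.3 Proof of Lemma 4

Fix the seed. Conditioning on the $R$ states restricts each $Z_i$ to the set of tensors that lead from state $i-1$ to state $i$. So the $Z_i$ remain independent. Call their conditional laws $\nu_i$.

Each state has at most $2^M$ successors. Hence the $i$-th set has Gaussian measure below $e^{-K}$ with probability at most $2^Me^{-K}=\delta/R$. Except with probability $\delta$, every $\nu_i$ thus has density at most $e^K$ with respect to the Gaussian measure. We assume this from now on.

Write $\hat\nu_i(\xi)=\mathrm E_{\nu_i}e^{\mathrm i\langle\xi,Z\rangle}$. Call $\xi$ *heavy* if the average of $|\hat\nu_i(\xi)|$ over $3\le i\le R$ is at least $1-1/n$. Call a finite set *$\rho$-dissociated* if every nontrivial combination of its elements with integer coefficients in $[-n,n]$ has norm at least $\rho$.

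**Step 1: No $D$ heavy frequencies are $n^2$-dissociated.** Suppose that $\xi_1,\dots,\xi_D$ are. Choose $i$ with $\sum_j(1-|\hat\nu_i(\xi_j)|)\le D/n$, and define

$$\varphi(x)=\Big(\frac{3+\cos x}4\Big)^n,\qquad F(Z)=\prod_{j=1}^D\varphi\big(\langle\xi_j,Z\rangle-\arg\hat\nu_i(\xi_j)\big).$$

Since $\ln\varphi(x)\ge-\frac n2(1-\cos x)$, Jensen's inequality gives $\mathrm E_{\nu_i}F\ge e^{-D/2}$.

The function $\varphi$ is a trigonometric polynomial of degree $n$ with non-negative coefficients of sum 1. Its constant coefficient is at most $2/\sqrt n$, because $\varphi(x)\le e^{-nx^2/(2\pi^2)}$ on $[-\pi,\pi]$. By dissociation, the Gaussian mean of $F$ is at most $(2/\sqrt n)^D+e^{-n^4/2}$. The density bound now gives

$$1\le e^K\Big(\big(2\sqrt{e/n}\big)^D+e^{(D-n^4)/2}\Big)\le e^Kn^{-0.4D}+o(1)\le e^{-K/5}+o(1).$$

This is false for large $n$.

**Step 2: The subspace.** For $c\in\mathcal C$, let $\Lambda_c=\{\xi\in\mathbb R^{p\times p}:c\otimes\xi\text{ is heavy}\}$. Call $c$ *bad* if $\Lambda_c$ contains an $n^7$-dissociated set of size $m$.

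Suppose that $q$ vectors are bad. By the singular value bound on $\mathcal C$, the corresponding $qm\ge D$ tensors $c\otimes\xi$ are $\zeta n^7$-dissociated. Since $\zeta n^7=n^2$, this contradicts Step 1. The states do not depend on $c$, so the random $c$ is bad with probability at most $q/n^9\le\delta$.

If $c$ is not bad, let $S$ be the span of a maximal $n^7$-dissociated subset of $\Lambda_c$. Then $\dim S\le m$. By maximality, every element of $\Lambda_c$ is within distance $n^7$ of $S$.

**Step 3: Shift invariance.** Let $f$ be the conditional density of $Y$ on $\mathbb R^d$, where now $d=p^2$. Then $\hat f(\xi)=\prod_i\hat\nu_i(c\otimes\xi)$.

As $\|c\|\ge\frac12$, the densities of $c^TZ_1$ and $c^TZ_2$ are bounded by $e^K$, and hence so are their squared $L^2$ norms. Apply Cauchy–Schwarz and Plancherel to the first two factors, and the AM–GM inequality to the others. This gives

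$$(2\pi)^{-d}\int_{\xi\notin\Lambda_c}|\hat f(\xi)|\,d\xi\le e^K(1-1/n)^{R-2}=e^{-\Omega(n^6)}.\tag{12}$$

Fix a real Schwartz function $\psi$ on $\mathbb R$ with $0\le\hat\psi\le1$ and $\hat\psi=1$ on $[-1,1]$. For nonzero $w\perp S$, let $u=w/\|w\|$ and

$$f_1(y)=\int f(y-su/n^7)\,\psi(s)\,ds.$$

Then $\|f_1-f_1(\cdot-w)\|_{L^1}\le n^7\|w\|\,\|\psi'\|_{L^1}$.

The Fourier transform of $f-f_1$ is $\hat f(\xi)\big(1-\hat\psi(\langle\xi,u\rangle/n^7)\big)$, which vanishes on $\Lambda_c$ by Step 2. So (12) gives $\sup|f-f_1|=e^{-\Omega(n^6)}$.

Finally, $\mathrm E[\|Y\|^2\mid\omega]\le R^2e^Kd$. By Markov's inequality, $Y$ lies in a fixed cube of volume $e^{O(n^5\ln n)}$ except with probability $\delta$. Splitting the integral along this cube,

$$\int\big(f-f(\cdot-w)\big)_+\le\delta+O(n^7\|w\|)+e^{O(n^5\ln n)-\Omega(n^6)}.$$

The last term is at most $\delta$. ∎

### A.5 Proof of Corollary 1

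*Part 1.* The $p_j$ in (2) are non-increasing, so $p_j\le r/j$. For $k\ge2r$ this gives $V_r(G_t)\ge\frac k{2r}e_k(G_t)^2$.

A rank-$k$ approximation of the stack restricts to one of each block. Hence $\sum_ie_k(dh_{t,i}/dW)^2\le e_k(G_t)^2$. Summing (3) over $i$, with $k_l=2^lr'$, gives

$$\mathrm{Var}[G_t']\le\frac{32r}{r'}V_r(G_t)\sum_{l=0}^L\frac{2^l}{\pi_l}=O\Big(\frac r{r'}\,2^L\Big)V_r(G_t)=O(\gamma)\,V_r(G_t).$$

*Part 2.* Let $\sigma$ consist of $k=\lceil\sqrt{nr'}\rceil$ values $a=n^3$, followed by zeros. Then $\Phi_{r'}(\sigma)=\Omega(ka^2n/r')$.

Take the inputs of Section A.4.2 for the budget $r'$, and append two steps without data. In the first, store $i$ receives a pre-activation at which $\tanh'$ equals $c_i$, and all other units receive 0. In the second, the output receives pre-activation 0 and all other units receive $C'\ln n$, for a large constant $C'$.

The derivative of the output with respect to the weights from the data inputs to the sources is now exactly $X$. The other entries of that row come from the controls and states of the last two steps. All other rows have been multiplied by $\tanh'(C'\ln n)$. On admissible inputs, the part of the Jacobian outside the block $X$ therefore has norm at most $n^2$. So the singular values of the Jacobian sum to at most $ka+n^{5/2}\le2ka$.

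Averaging $r$ singular components, each sampled in proportion to its singular value, shows that $V_r(G_t)\le(2ka)^2/r$.

The two extra steps depend only on $c$. So the proof of Theorem 2 applies unchanged to the block of $G_t'$ that estimates $X$. It yields one of these inputs with

$$\mathrm{Var}[G_t']\ge\Phi_{r'}(\sigma)=\Omega\Big(\frac{rn}{r'k}\Big)\cdot\frac{(2ka)^2}r .$$

Since $rn/(r'k)=\Theta(\gamma)$, the claim follows. ∎
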